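# V-Optimal Histograms Carry Their Own Quality Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A V-optimal histogram minimizes a sum of squared errors over the whole domain. This seems to say little about any single query, so error bounds for individual estimates are usually obtained by storing extra statistics. We ask what optimality alone guarantees, for one-dimensional histograms that are exactly V-optimal.

Divide the error of each range estimate by the square root of the length of the range. We prove that the largest such error of a V-optimal histogram is within a factor of 10 of the best achievable with the same number $B$ of buckets. We then determine exactly which answers to an equality or range query are consistent with a given V-optimal histogram, over all real-valued data. For $B\ge3$ they form a bounded interval. After linear preprocessing of the histogram, this interval can be found from the bucket boundaries and averages alone, in a constant number of algebraic operations once the ends of the query are located. Its normalized length is at most 34 times the best normalized error achievable with $B-2$ buckets. We also show that these bounds fail with $B-1$ in place of $B-2$, and for histograms that are only $(1+\epsilon)$-optimal.

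## 1 Introduction

A histogram replaces a frequency vector by a few buckets, each with a single height, and answers selection queries from this summary. Jagadish et al. [JKM+98] showed how to compute the *V-optimal* histogram, which has the least sum squared error (SSE) for a given number of buckets.

The same paper points out two limitations. First, a user who is shown an estimate needs a bound on its error. For this the authors store the maximum error of each bucket. Second, SSE is a metric for equality queries. For range queries they propose changing the metric.

Both remedies leave unused the fact that the histogram is optimal, and this fact carries information. Suppose that two neighboring buckets could be merged at little cost. Then no other bucket can hide a large irregularity, since the optimizer would have moved the boundary there. The cost of a merge can be read from the histogram itself. This suggests two questions:

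(1) How accurate is a V-optimal histogram on its worst range query, compared with a histogram of the same size that is designed for that purpose?

(2) Given only a histogram and the promise that it is V-optimal, what is the best error bound that can be attached to an individual estimate?

**Our Contributions.** Let $\delta_k$ be the least $\delta$ for which some $k$-bucket histogram, with arbitrary heights, estimates every range $J$ inside one of its buckets to within $\delta\sqrt{|J|}$.

In Section 4, we answer question (1). A V-optimal histogram with $B$ buckets estimates every range $J$ to within $10\,\delta_B\sqrt{|J|}$. The bound holds for all data and uses no additional buckets. The usual argument, which compares the SSE of the optimum with that of a competitor, loses a factor of order $\sqrt B$. We avoid this loss by an induction along the buckets, in which errors do not accumulate.

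In Section 5, we answer question (2) exactly for real-valued data. The best bound has a closed form for one-sided ranges. For equality predicates and two-sided ranges it is the solution of a convex problem of constant size.

In Section 6, we show that for $B\geq 3$ the resulting interval has length at most $34\,\delta_{B-2}\sqrt{|J|}$. So, with two more buckets and no stored statistics, a V-optimal histogram *certifies* a normalized error within a constant factor of the best that any histogram can *attain*.

Section 7 shows that the two extra buckets and the square root are necessary, and that $(1+\epsilon)$-optimality is not enough. Section 8 concludes. Our results are theoretical, and we do not claim that the constants are sharp.

## 2 Related Work

In [JKM+98], the guarantee for a one-sided range is the stored maximum error of the bucket in which the range ends, times the distance to the nearer end of that bucket. It can thus grow linearly with the bucket width. Later work obtains better range estimates or bounds by changing the objective [KMS00, GKMS01, MNS09] or by adding an index to each bucket [BLS+05]. Other work speeds up the construction by approximating the SSE [GKS06, ADH+15].

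The idea that a construction rule implies an error bound is old. It underlies the worst-case bounds for equi-depth histograms [PC84]. It also appears in wavelet synopses, where no discarded coefficient exceeds the smallest retained one.

The square-root normalization is the multiresolution criterion of Davies and Kovac [DK01]. Multiscale estimators such as those of [FMS14, LMSW20] satisfy criteria of this kind by design. We show that plain least squares is optimal for this criterion up to a constant factor.

The closest results concern *penalized* least squares, which minimizes SSE plus $\gamma$ times the number of boundaries. Boysen et al. [BKL+09, Lemma A.3] show that every merge in a penalized optimum costs at least $\gamma$, and that ranges inside a bucket have error at most $\sqrt{2\gamma|J|}$. Together these facts already give a bound that can be read from a penalized optimum. Our Lemma 1 is the boundary condition in the same lemma. Verzelen et al. [VFLR20] show that, with a suitable penalty and sub-Gaussian noise, penalized least squares is unlikely to produce spurious boundaries. Our Lemma 3 is a deterministic statement in that spirit. It cannot rely on a penalty, since a V-optimal histogram need not be a penalized optimum for any $\gamma$. Finally, Jewell et al. [JFW22] compute, along a line in data space, the inputs for which a given boundary is selected, in order to construct statistical tests.

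To our knowledge, earlier work gives neither a constant-factor comparison at the same number of buckets nor the exact set of consistent answers.

## 3 Definitions and Problem Formulation

The attribute domain is $\{1,\dots,N\}$, and the frequency vector is $F\in\mathbb R^N$. A *range* $J$ is a nonempty interval of positions. An equality predicate is a range of length one. For a vector $X$, write $X(J)=\sum_{i\in J}X[i]$, and let $AVG(J)=F(J)/|J|$. All vector norms are Euclidean.

The *cut* $t\in\{1,\dots,N-1\}$ separates positions $t$ and $t+1$. A set of cuts divides the domain into *buckets*. A *histogram* $G$ is a set of cuts together with a real height for each bucket. We identify $G$ with the resulting step vector, so that its estimate for $J$ is $G(J)$.

Let $\Pi_P$ replace each entry of a vector by the average over its bucket under the cut set $P$. This is an orthogonal projection. Hence, for $Q\subseteq P$,

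$$\|F-\Pi_QF\|^2=\|F-\Pi_PF\|^2+\|\Pi_PF-\Pi_QF\|^2. \tag{1}$$

In particular, removing the cut between buckets of widths $n,n'$ and averages $h,h'$ raises the SSE by the *merge cost*

$$\frac{(h-h')^2}{1/n+1/n'}. \tag{2}$$

Let $SSE^*(k)$ be the minimum of $\|F-G\|^2$ over histograms with at most $k$ buckets. A histogram with $B\le N$ buckets is *V-optimal* if it attains $SSE^*(B)$. Ties may be broken arbitrarily. Throughout, $H$ has cut set $P$, buckets $I_1,\dots,I_B$, widths $n_j$ and heights $h_j$. If $H$ is V-optimal, then $H=\Pi_PF$.

**Definition 1 (Range error):** *For a histogram $G$, let*

$$err(G)=\max_J\frac{|F(J)-G(J)|}{\sqrt{|J|}}.$$

*Let $err_{in}(G)$ be the same maximum over the ranges that lie inside one bucket of $G$. Let $\delta_k$ be the minimum of $err_{in}(G)$ over all histograms with at most $k$ buckets.*

Using $err_{in}$ favors the competitor, which is not charged for ranges that cross its cuts. Note that $\delta_k$ is nonincreasing in $k$.

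**Definition 2 (Consistent answers):** *Let $K(H)$ be the set of all $F\in\mathbb R^N$ for which $H$ is a V-optimal histogram with $B$ buckets. For a range $J$, let $Ans(H,J)=\{F(J):F\in K(H)\}$.*

Each condition $\|F-H\|^2\le\|F-G\|^2$ is linear in $F$, so $K(H)$ is convex. It also contains $H$. Thus $Ans(H,J)$ is an interval containing the estimate $H(J)$. By definition, it is the best guarantee that follows from optimality alone.

## 4 Range Errors of V-Optimal Histograms

In this section we compare a V-optimal histogram $H$ with an arbitrary competitor $G$. We begin with two simple lemmas.

**Lemma 1** *Let $H$ be V-optimal, let $j>1$, and let $L$ be a nonempty prefix of $I_j$. Then $|AVG(L)-h_j|\le|AVG(L)-h_{j-1}|$.*

**Proof.** Giving the positions of $L$ the height $h_{j-1}$ yields a histogram with at most $B$ buckets. The SSE changes by $|L|\big((AVG(L)-h_{j-1})^2-(AVG(L)-h_j)^2\big)$, which must be nonnegative. ∎

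Let $e_j$ be the number of cuts $t$ of $G$ with $t+1\in I_j$. A *run* is a sequence of buckets $I_a,\dots,I_b$ with $a<b$, $e_a=e_b=0$, and $e_j=1$ for $a<j<b$.

**Lemma 2** *If $G$ has at most $B-r$ buckets, where $r\ge1$, then there are at least $r$ runs.*

**Proof.** We have $\sum_j(e_j-1)\le-r-1$. Suppose that $z$ of the $e_j$ are zero. Then $z\ge r+1$, and at most $z-r-1$ of the $e_j$ exceed 1. So at least $r$ of the $z-1$ gaps between successive zeros contain no entry exceeding 1. Each such gap gives a run. ∎

### 4.1 Finding a Cheap Cut

The next lemma is the main technical step. It says that if the data can be described accurately with fewer buckets, then some cut of $H$ is cheap to remove. This would be easy if two adjacent buckets of $H$ lay in one bucket of $G$. The difficulty is that the two sets of cuts may interleave along an arbitrarily long run.

**Lemma 3** *Let $H$ be V-optimal with $B$ buckets, and let $G$ have fewer than $B$ buckets. Then some cut of $H$ has merge cost at most $49\,err_{in}(G)^2$.*

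**Proof.** Suppose not. Choose $\delta>err_{in}(G)$ such that every merge cost exceeds $49\delta^2$. Let $g_j$ be the height of $G$ at the last position of $I_j$. Call $I_j$ *anchored* if

$$|h_j-g_j|\le 2\delta/\sqrt{n_j}.$$

We prove the following claim: *if $I_{j-1}$ is anchored and $e_j\le1$, then $e_j=1$ and $I_j$ is anchored.*

The claim implies the lemma. By Lemma 2 there is a run $I_a,\dots,I_b$. Its first bucket lies inside one bucket of $G$, so it is anchored. Applying the claim for $j=a+1,\dots,b$ gives $e_b=1$, a contradiction.

To prove the claim, let $L$ be the prefix of $I_j$, possibly empty, that lies in the same bucket of $G$ as the last position of $I_{j-1}$. Let $R=I_j\setminus L$. We first show that

$$|L|<\tfrac4{33}\,n_j\qquad\text{and}\qquad\big|F(L)-|L|h_j\big|\le\tfrac73\,\delta\sqrt{|L|}. \tag{3}$$

This is trivial if $L$ is empty. Otherwise put

$$x=\frac{\delta}{\sqrt{n_{j-1}}},\qquad y=\frac{\delta}{\sqrt{n_j}},\qquad z=\frac{\delta}{\sqrt{|L|}}.$$

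Since $G$ has height $g_{j-1}$ on $L$, we have $|AVG(L)-g_{j-1}|\le z$. Since $I_{j-1}$ is anchored, Lemma 1 gives

$$|AVG(L)-h_j|\le|AVG(L)-h_{j-1}|\le 2x+z. \tag{4}$$

Hence $|h_j-h_{j-1}|\le4x+2z$. On the other hand, the merge cost of these two buckets exceeds $49\delta^2$. By (2),

$$7\sqrt{x^2+y^2}<|h_j-h_{j-1}|\le4x+2z. \tag{5}$$

By the Cauchy–Schwarz inequality, $4x+\sqrt{33}\,y\le7\sqrt{x^2+y^2}$. So (5) gives $2z>\sqrt{33}\,y$, which is the first part of (3). Inequality (5) also gives $7x<4x+2z$, that is, $x<2z/3$. Substituting this in (4) gives $|AVG(L)-h_j|\le7z/3$, which is the second part.

If $e_j=0$, then $L=I_j$, contrary to (3). So $e_j=1$, and $R$ lies in one bucket of $G$, of height $g_j$. Since $h_j$ is the average over $I_j$, we have $F(R)-|R|h_j=-(F(L)-|L|h_j)$. Using (3) and $|R|>\frac{29}{33}n_j$, we obtain

$$
\begin{aligned}
|h_j-g_j|&\le|h_j-AVG(R)|+|AVG(R)-g_j|\\
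&\le\frac{7\delta\sqrt{|L|}}{3|R|}+\frac{\delta}{\sqrt{|R|}}
\;\le\;\left(\frac{14\sqrt{33}}{87}+\sqrt{\frac{33}{29}}\right)\frac{\delta}{\sqrt{n_j}}.
\end{aligned}
$$

The factor in parentheses is less than $0.925+1.067<2$. Thus $I_j$ is anchored. ∎

### 4.2 The Constant-Factor Bound

**Theorem 1** *For every $F$, every $1\le B\le N$, and every V-optimal histogram $H$ with $B$ buckets,*

$$\delta_B\;\le\;err(H)\;\le\;\sqrt{SSE^*(B)-SSE^*(B+2)}\;\le\;7\sqrt2\,\delta_B\;\le\;10\,\delta_B .$$

**Proof.** The first inequality holds by definition.

For the second, fix a range $J$. Obtain $P'$ from $P$ by adding cuts at the ends of $J$, and let $F'=\Pi_{P'}F$. Then $F'$ has at most $B+2$ buckets, and $F'(J)=F(J)$. By the Cauchy–Schwarz inequality and (1),

$$\frac{(F(J)-H(J))^2}{|J|}\le\|F'-H\|^2=SSE^*(B)-\|F-F'\|^2\le SSE^*(B)-SSE^*(B+2).$$

For the third, we show that for every $k\ge1$,

$$SSE^*(k)-SSE^*(k+1)\le49\,\delta_k^2. \tag{6}$$

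If $k\ge N$, the left side is zero. Otherwise, apply Lemma 3 to a V-optimal histogram with $k+1$ buckets and a competitor that attains $\delta_k$. Removing the cheap cut leaves $k$ buckets and raises the SSE by at most $49\delta_k^2$. This proves (6). Now add (6) for $k=B$ and $k=B+1$, and use $\delta_{B+1}\le\delta_B$. ∎

The theorem also gives a meaning to the slope of the V-optimal error curve. Up to a constant factor, the gain from two more buckets equals the square of the best achievable range error.

For noisy data, we obtain a bound that needs no assumption on bucket widths or jump sizes, and that does not grow with the number of buckets.

**Corollary 1** *Let $F=\theta+\xi$, where $\theta$ is a histogram with $k$ buckets and the $\xi[i]$ are independent $N(0,\sigma^2)$ variables. Let $0<\eta<1$ and $\tau=\sigma\sqrt{2\ln(N(N+1)/\eta)}$. With probability at least $1-\eta$, every V-optimal histogram $H$ with $B\ge k$ buckets satisfies $|H(J)-\theta(J)|\le11\,\tau\sqrt{|J|}$ for all ranges $J$.*

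**Proof.** By a union bound over the $N(N+1)/2$ ranges, with probability at least $1-\eta$ we have $|\xi(J)|\le\tau\sqrt{|J|}$ for all $J$. In that event $\delta_B\le\tau$. Apply Theorem 1 and the triangle inequality. ∎

## 5 Guarantees without Extra Storage

Theorem 1 bounds the error in terms of quantities that depend on the data. We now compute $Ans(H,J)$, which depends only on the histogram. The set $K(H)$ is defined by a comparison with every other histogram, but we show that a single query depends on only a few of these comparisons.

We need three lemmas. The first is folklore.

**Lemma 4** *Let $F'$ be constant on the buckets of a cut set $S$ with $|S|\ge B-1$. Then some V-optimal histogram of $F'$ with $B$ buckets has all its cuts in $S$.*

**Proof.** Take any V-optimal histogram $A$. On each bucket of $S$, replace $A$ by whichever of its values on that bucket is closest to $F'$. The SSE does not increase. The new vector changes value only at cuts of $S$. It does so at most $B-1$ times, because its successive values form a subsequence of those of $A$. Add cuts from $S$ if needed. ∎

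Fix a set $T$ of $m$ cuts outside $P$, and let $S=P\cup T$. For a vector $F'$ that is constant on the buckets of $S$, and for $D\subseteq S$, define

$$cost(D)=\|F'-\Pi_{S\setminus D}F'\|^2 .$$

**Lemma 5** *(a) Let $F'$ be constant on the buckets of $S$, with $\Pi_PF'=H$. Then $F'\in K(H)$ if and only if $cost(T)\le cost(D)$ for all $D\subseteq S$ with $|D|=m$.*

*(b) If $F\in K(H)$, then $\Pi_SF\in K(H)$.*

**Proof.** Part (a) follows from Lemma 4, since $cost(T)$ is the SSE of $H$ on $F'$.

For (b), let $F'=\Pi_SF$. Then $\Pi_PF'=H$. By (1),

$$\|F-\Pi_{S\setminus D}F\|^2=\|F-F'\|^2+cost(D).$$

Among sets $D$ of size $m$, the left side is minimized by $D=T$, because $H$ is V-optimal for $F$. Now apply (a). ∎

Let $s_t$ be the sum of $F-H$ over positions $1,\dots,t$. Then $s_t=0$ for $t\in P\cup\{0,N\}$, and the error on a range $(u,v]$ is $s_v-s_u$. On a bucket $(u,v]$ of $S$, the vector $F'=\Pi_SF$ equals $H+(s_v-s_u)/(v-u)$. So $F'$ is determined by the $m$ numbers $s_t$, $t\in T$, and it has the same values of these numbers as $F$.

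Lemma 5 therefore describes exactly which values $(s_t)_{t\in T}$ can occur in $K(H)$. Each of its conditions is equivalent to $\|\Pi_{S\setminus D}F'\|^2\le\|H\|^2$, which is a convex quadratic inequality in these values.

**Lemma 6** *Let $B\ge3$, and let $A$ be a histogram with at most $B-2$ buckets whose cuts lie in $P$. Then for all $F\in K(H)$ and all ranges $J$,*

$$|F(J)-A(J)|\le\|H-A\|\sqrt{|J|}.$$

**Proof.** Let $\lambda=(F(J)-A(J))/|J|$. Adding $\lambda$ to $A$ on $J$ gives a histogram with at most $B$ buckets. Its SSE is $\|F-A\|^2-\lambda^2|J|$, and this is at least $\|F-H\|^2$. Since $H-A$ is constant on the buckets of $H$, we also have $\|F-A\|^2=\|F-H\|^2+\|H-A\|^2$. Hence $\lambda^2|J|\le\|H-A\|^2$. ∎

### 5.1 One-Sided Ranges

A range $[1,t]$ that ends at the end of a bucket is estimated exactly. The remaining case has a closed form.

**Theorem 2** *Let the cut $t$ divide $I_j$ into $p\ge1$ positions on the left and $q\ge1$ on the right. Let $\mu$ be the least merge cost of a cut of $H$ that is not an end of $I_j$, or $\infty$ if there is none. Then $H([1,t])+s$ belongs to $Ans(H,[1,t])$ if and only if*

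$$|s|\le\sqrt{\mu\,pq/n_j},$$

$$|s|\le\sqrt{\frac{n_{j-1}\,q}{n_j(n_{j-1}+p)}}\;\big|\,p(h_j-h_{j-1})+s\,\big|\qquad(\text{if }j>1),$$

$$|s|\le\sqrt{\frac{n_{j+1}\,p}{n_j(n_{j+1}+q)}}\;\big|\,q(h_{j+1}-h_j)+s\,\big|\qquad(\text{if }j<B).$$

**Proof.** Apply Lemma 5 with $T=\{t\}$. On the two parts of $I_j$, the vector $F'$ has heights $h_j+s/p$ and $h_j-s/q$. Elsewhere it agrees with $H$. By (2), $cost(T)=s^2n_j/(pq)$.

A cut that is not an end of $I_j$ has the same merge cost as in $H$, which gives the first condition. The left and right ends of $I_j$ have costs

$$\frac{n_{j-1}\,p}{n_{j-1}+p}\Big(h_j+\frac sp-h_{j-1}\Big)^2\qquad\text{and}\qquad\frac{n_{j+1}\,q}{n_{j+1}+q}\Big(h_{j+1}-h_j+\frac sq\Big)^2 .$$

Comparing these with $cost(T)$ gives the other two conditions. ∎

The last two conditions have the form $|s|\le\kappa|d+s|$ with $\kappa<1$. Each describes the interval with ends $-\kappa d/(1+\kappa)$ and $\kappa d/(1-\kappa)$.

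For example, let $H$ have four buckets of width 100, with heights 50, 60, 40 and 41. The estimate for $[1,50]$ is 2500. Merging the last two buckets costs $\mu=50$, so the first condition gives $|s|\le\sqrt{1250}<35.4$. The third condition is weaker. Thus the true count is within 35.4 of the estimate, and this is known from two buckets far from the query.

### 5.2 Equality Predicates and Two-Sided Ranges

We count arithmetic operations, comparisons, and the solution of a polynomial equation of bounded degree as unit-cost operations.

**Theorem 3** *Let $B\ge3$. After $O(B)$ preprocessing of $H$, the ends of $Ans(H,J)$ can be computed for any range $J$ with $O(1)$ operations, once the buckets containing the ends of $J$ are located. The preprocessing keeps $O(1)$ values besides the prefix sums of $H$ at its cuts.*

**Proof.** In the preprocessing, list the eight cuts of $H$ with the least merge costs. Also list the nine pairs of consecutive cuts whose joint removal costs least. If there are fewer cuts or pairs, list them all.

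Let $J=(u,v]$ and $T=\{u,v\}\setminus(P\cup\{0,N\})$. If $T$ is empty, the estimate is exact. If $|T|=1$, use Theorem 2. Suppose that $|T|=2$. By Lemma 5, the possible points $(s_u,s_v)$ are described by one inequality for each pair $D\subseteq S$. The cost of a pair is the sum of its two merge costs in $F'$, unless the cuts are consecutive in $S$. In that case it is the cost of merging three buckets.

Call a cut of $S$ *active* if it lies in $T$ or is an end of a bucket of $H$ that is split by $T$. Call it *passive* otherwise. At most six cuts are active, and at most four of these are in $P$. On the two buckets next to a passive cut, $F'$ agrees with $H$. There are three kinds of pairs.

- *Two active cuts, or an active cut and its neighbor in $S$.* There are $O(1)$ such pairs, and we keep them all.

- *An active cut $c$ and a passive cut that is not its neighbor.* The passive cut contributes its merge cost in $H$. So for each $c$, only the cheapest eligible passive cut matters. At most six cuts of $P$ are ineligible, so the first list contains a cheapest one.

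- *Two passive cuts.* The cost is the same as in $H$, so only the cheapest such pair matters. At most eight consecutive pairs contain an active cut, so the second list contains a cheapest consecutive passive pair. In a nonconsecutive pair, an unlisted cut can be replaced by a listed one at no greater cost. Indeed, the replacement need only avoid four active cuts, the other cut of the pair, and the two neighbors of that cut.

Thus $O(1)$ convex quadratic inequalities, found with $O(1)$ operations, define the feasible set in the plane. This set contains the origin, and it is bounded by Lemma 6. Minimizing and maximizing $s_v-s_u$ over it is an algebraic problem of constant size. ∎

Two remarks are useful in applications. First, $\Pi_S$ preserves nonnegativity. If frequencies are known to be nonnegative, the exact interval is obtained by adding the $O(1)$ linear conditions $F'\ge0$ on the split buckets. For integer frequencies the intervals remain valid, though they may not be tight.

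Second, the proof that $F$ satisfies the conditions of Lemma 5 compares $H$ only with histograms obtained by exchanging at most $m$ cuts. So the intervals are valid for every histogram of bucket averages that cannot be improved by exchanging at most two cuts. For these queries, global optimality reveals no more than this local optimality does.

## 6 Accuracy of the Guarantees

The intervals of Section 5 are the best that can be deduced from $H$, but they could still be too wide to be useful. We now bound their length in terms of the actual data.

**Theorem 4** *Let $3\le B\le N$, and let $H$ be a V-optimal histogram of $F$ with $B$ buckets. For every range $J$, the interval $Ans(H,J)$ has length at most $34\,\delta_{B-2}\sqrt{|J|}$.*

**Proof.** Let $G$ have at most $B-2$ buckets and attain $\delta=\delta_{B-2}$. Define the $e_j$ and the runs as in Section 4.

We first assign to each $I_j$ with $e_j\le1$ a bucket $\Gamma_j$ of $G$ that meets $I_j$ and whose height $\gamma_j$ satisfies

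$$\sqrt{n_j}\,|h_j-\gamma_j|\le(7+\sqrt2)\,\delta. \tag{7}$$

If $I_j$ lies in one bucket of $G$, take that bucket. Otherwise a single cut of $G$ divides $I_j$ into parts $X$ and $Y$, named so that $|X|\le|Y|$. Let $\Gamma_j$ be the bucket of $G$ containing $Y$. Adding this cut to $H$ lowers the SSE by

$$\frac{|Y|}{|X|}\,n_j\,(AVG(Y)-h_j)^2 .$$

By (6), this gain is at most $49\delta_B^2\le49\delta^2$. Hence $\sqrt{n_j}\,|AVG(Y)-h_j|\le7\delta$. Also $|AVG(Y)-\gamma_j|\le\delta/\sqrt{|Y|}\le\sqrt2\,\delta/\sqrt{n_j}$. This proves (7).

A run $I_a,\dots,I_b$ has $b-a+1$ buckets, but meets only $b-a$ buckets of $G$. As $j$ increases, $\Gamma_j$ never moves to the left. So some cut inside the run has the same $\Gamma_j$ on both of its sides. By Lemma 2 there are two runs. They have no interior cut in common, so we obtain two distinct cuts of this kind.

At most four buckets of $H$ are adjacent to these two cuts. Change the height of each such $I_j$ to $\gamma_j$, and remove the two cuts. The result $A$ has $B-2$ buckets, and its cuts lie in $P$. By (7), $\|H-A\|\le2(7+\sqrt2)\delta$. By Lemma 6, the length of $Ans(H,J)$ is at most

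$$2\|H-A\|\sqrt{|J|}\le4(7+\sqrt2)\,\delta\sqrt{|J|}\le34\,\delta\sqrt{|J|}.\qquad∎$$

Since $Ans(H,J)$ contains both $F(J)$ and $H(J)$, its largest normalized length over all $J$ is at least $\delta_B$. It thus lies between $\delta_B$ and $34\,\delta_{B-2}$. Whole buckets contribute no error, so for a long range the theorem can be applied separately to its two partial buckets.

These guarantees can be much stronger than stored ones. Let $F$ alternate between 0 and 2, so that $\delta_1\le1$, and let $3\le B<N$. The widest bucket has width $n\ge N/B$ and maximum error at least 1. For a one-sided range that ends in the middle of this bucket, the stored guarantee of [JKM+98] is at least $\lfloor n/2\rfloor$. Our interval has length $O(\sqrt n)$.

Conversely, a stored maximum can be better in a bucket that happens to be nearly uniform. When both are available, the two intervals can be intersected.

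## 7 Limits of the Results

The examples in this section can be made nonnegative by adding a constant to all frequencies.

**Theorem 5** *(a) For every $B\ge3$, Theorem 4 fails with $\delta_{B-1}$ in place of $\delta_{B-2}$, whatever the constant.*

*(b) Replace $\sqrt{|J|}$ in Definition 1 by $|J|^\alpha$, where $0\le\alpha\le1$ and $\alpha\ne\frac12$. Then $err(H)/\delta_B$ is unbounded over V-optimal histograms, already for $B=2$.*

*(c) For every $\epsilon>0$, the ratio $err(H)/\delta_B$ is unbounded over histograms with SSE at most $(1+\epsilon)SSE^*(B)$, already for $B=2$. Moreover, for any $B$, this promise gives no finite bound for an equality predicate in a bucket of even width at least $B(1+1/\epsilon)$.*

**Proof.** (a) Let $n\ge3$ be odd. Let $F=H$ consist of $n$ entries $1$, then $n$ entries $-1$, and then $B-2$ single entries $M,2M,\dots$, where $M$ is large. Using height 0 on $[1,2n]$ shows that $\delta_{B-1}\le\sqrt n$.

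Let $c=(n+1)/2$. Obtain $F'$ from $H$ by adding $n/10$ at position $c$ and subtracting $1/10$ throughout $I_1$. For large $M$, a V-optimal histogram of $F'$ isolates the last $B-2$ entries and makes one cut inside $[1,2n]$. By Lemma 4, we need only consider the cuts $c-1$, $c$ and $n$.

The sum of $F'$ over $[1,2n]$ is zero. So a cut $t$ with prefix sum $Z$ lowers the SSE by $2nZ^2/(t(2n-t))$. For $t=n$ this is $2n$. For $t\in\{c-1,c\}$ we have $t(2n-t)\ge n^2/2$ and $|Z|\le0.55n+0.45\le n/\sqrt2$, so the gain is at most $2n$. Hence $F'\in K(H)$, and $Ans(H,\{c\})$ has length at least $(n-1)/10$. The ratio of this length to $\delta_{B-1}$ is unbounded.

(b) Let $F$ consist of one entry $z$, then $n\ge2$ zeros, and then $n$ ones. By Lemma 4, an optimum is found by removing one of the two jumps. Their merge costs are $z^2n/(n+1)$ and $n/2$. Removing the first gives a normalized error between $z/2$ and $z$. Removing the second gives a normalized error of exactly $n^{1-\alpha}/2$.

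If $\alpha>\frac12$, take $z=\sqrt n/2$. The V-optimal histogram removes the first jump and loses a factor of at least $n^{\alpha-1/2}/2$. If $\alpha<\frac12$, take $z=\sqrt n$. It then removes the second jump and loses a factor of at least $n^{1/2-\alpha}/2$.

(c) A bucket of $\ell$ entries alternating between $M$ and $-M$ has SSE at least $(\ell-1)M^2$.

For the first statement, let $N$ be a multiple of 4. Take the vector $1,-1,1,-1,\dots$ and add $z=\sqrt{\epsilon N}/2$ to its first entry. Isolating that entry shows that $\delta_2\le1$. We also have $SSE^*(2)\ge N-3$. The histogram of averages with its cut at $N/2$ has SSE at most $N-1+(1+z)^2$. For large $N$, this is at most $(1+\epsilon)(N-3)$. Yet its error at position 1 is at least $z/2$.

For the second statement, let $H$ have a bucket of even width $n\ge B(1+1/\epsilon)$. Obtain $F$ by adding $M,-M,M,\dots$ to $H$ on this bucket. Then $H$ has SSE $nM^2$, while $SSE^*(B)\ge(n-B)M^2$. So $H$ is $(1+\epsilon)$-optimal for every $M$, and its error at each position of the bucket is $|M|$. ∎

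## 8 Concluding Remarks

We have shown that an exactly V-optimal histogram is within a constant factor of optimal for range errors normalized by the square root of the range length. With at least three buckets, it also determines a tight error interval for every equality and range query, with no stored statistics. A $(1+\epsilon)$-approximation of the SSE ensures neither property. This is a reason to optimize exactly, or at least to finish an approximate construction by exchanging cuts until the intervals become valid.

The proofs of Section 4 do not use the order of the real numbers. Theorem 1 therefore holds unchanged when each frequency is a vector in a Euclidean space, as happens when several distributions share one set of buckets. The best constants in Theorems 1 and 4 remain open. So does the question of whether similar results hold for piecewise linear buckets, or for likelihood-based metrics, where they might give bounds on relative errors.
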